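# How Many Dimensions Does a Dirichlet Process Mixture Need to Find the Number of Clusters?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures are a standard tool for clustering when the number of groups is unknown. Miller and Harrison proved that, in every fixed dimension, their posterior on the number of clusters is inconsistent for data from a finite Gaussian mixture. We determine what happens when the dimension $d$ grows with the sample size $n$, from order $\log n$ up to a small power of $n$. For Gaussian location mixtures, the inconsistency disappears at a sharp threshold $d=\delta_1\log n$, with $\delta_1$ explicit. This requires no change to the model, and the true means need only be separated by a constant. Below the threshold there are infinitely many further transitions $\delta_1>\delta_2>\cdots\downarrow\delta_\infty$. Between $\delta_{s+1}$ and $\delta_s$, the number of surplus clusters is asymptotically Poisson with mean $\alpha(1+\frac12+\dots+\frac1s)$, where $\alpha$ is the concentration parameter. Below $\delta_\infty$ it grows like $\log n$, and we find the constant. A Gamma prior on $\alpha$ lowers the consistency threshold to exactly $\delta_\infty$.

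## 1 Introduction

The *Dirichlet process mixture (DPM)* (Ferguson, 1973; Lo, 1984) is a default Bayesian model for clustering with an unknown number of groups. Its posterior on the number of clusters is routinely read as an estimate of that number. We study when this reading is correct for Gaussian mixtures, and how the answer depends on the *dimension*.

The data $X=(X_1,\dots,X_n)$ are independent draws from
$$p^*(x)=\sum_{j=1}^k w_j^*\,\phi_{\theta_j^*}(x),$$
where the weights are positive and $\phi_\theta$ is the density of $\mathcal N(\theta,I_d)$. The aim is to recover $k$.

**The Dirichlet process mixture.** Fix a concentration parameter $\alpha>0$ and the base measure $G_0=\mathcal N(0,\tau^2I_d)$. The model is
$$G\sim \mathrm{DP}(\alpha G_0),\qquad \vartheta_i\mid G\overset{\rm iid}{\sim}G,\qquad X_i\mid\vartheta_i\sim\phi_{\vartheta_i}.$$
The number of clusters $K_n$ is the number of distinct values among $\vartheta_1,\dots,\vartheta_n$. The posterior $\Pi(\cdot\mid X)$ is *consistent* if $\Pi(K_n=k\mid X)\to1$ in probability.

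Miller and Harrison (2013, 2014) showed that consistency fails for every fixed $d$: the posterior never rules out splitting one observation off as a cluster of its own. Ascolani et al. (2023) showed that a prior on $\alpha$ can restore consistency for compactly supported kernels whose true components do not overlap. They left overlapping components and other kernels open. At the other extreme, Chandra et al. (2023) let $d\to\infty$ with $n$ fixed, and found that Bayesian mixtures can degenerate to one cluster or to $n$ clusters. None of these results covers data in which both $n$ and $d$ are large. This leaves the following question.

> *Is the Dirichlet process mixture still inconsistent when the dimension grows with the sample size?*

We show that the answer changes at a sharp threshold. When the true means have norm $o(\sqrt d)$, the threshold is
$$d=\frac{2\log n}{\tau^2-\log(1+\tau^2)}.$$
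Above it the unmodified DPM is consistent, even if the true components overlap heavily. Below it the DPM is inconsistent, and we describe the number of surplus clusters. We also find the threshold under a Gamma prior on $\alpha$, which answers the question of Ascolani et al. for Gaussian kernels in this range of dimensions.

### 1.1 Related Work

**Inconsistency for the number of clusters.** Following Miller and Harrison, Yang et al. (2019) gave lower bounds on ratios of consecutive posterior probabilities of $K_n$, and Alamichel et al. (2024) extended the inconsistency to Gibbs-type priors. Ascolani (2026) showed that the first $k$ atoms of $G$ carry all but about $n^{-1/2}$ of its posterior mass, while finer approximations need logarithmically many atoms. These works keep the dimension fixed.

**Restoring consistency.** Known remedies alter the procedure. They place a prior on the number of components (Miller and Harrison, 2018), let $\alpha$ decrease with $n$ (Ohn and Lin, 2023), post-process posterior samples (Guha et al., 2021), or place a prior on $\alpha$ (Ascolani et al., 2023). To our knowledge, no earlier result proves consistency for overlapping Gaussian components with fixed $\alpha$ and $\tau$, or locates a threshold in the dimension.

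**Sparse mixture detection and other tools.** We reduce the problem to detecting a small planted cluster. The detection boundary for sparse Gaussian mixtures is due to Ingster (1997); see also Donoho and Jin (2004). Cai and Wu (2014) and Kotekal (2022) give variational formulas for general models, and our exponent $\gamma$ is of that type. The threshold $\delta_1$ agrees with the principle of Chatterjee and Diaconis (2018) that importance sampling needs $e^{\mathrm{KL}}$ samples. We localize the posterior by the testing method of Ghosal et al. (2000), and our test functions adapt polynomial interpolation arguments such as those of Wu and Yang (2020). We also split each mean into its parts inside and orthogonal to the span of the true means. Zhang et al. (2026) use this splitting to show that, under gradient EM, components with an orthogonal part of length about $\sqrt d$ receive exponentially little data.

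## 2 Preliminaries

Write $L=\log n$ and $H_s=\sum_{i\le s}1/i$, with $H_0=0$. Let $\mathrm B$ be the Beta function, and let $\alpha^{(s)}$ and $(n)_s$ be the rising and falling factorials. Let $\Pi_\alpha$ be the law $\mathrm{DP}(\alpha G_0)$ and put $p_G=\int\phi_\theta\,G(d\theta)$. The symbols $\mathbb P,\mathbb E$ refer to a sample from $p^*$, and $\mathbb P_G$ to a sample from $p_G$.

The marginal density of a cluster of size $s$, and its likelihood ratio, are
$$m_s(x_1,\dots,x_s)=\int\prod_{i\le s}\phi_\theta(x_i)\,G_0(d\theta),\qquad \lambda(x_S)=\frac{m_{|S|}(x_S)}{\prod_{i\in S}p^*(x_i)}.$$
For $S\subseteq[n]$, the Ewens formula (Antoniak, 1974) gives
$$Z_S(\alpha):=\int\prod_{i\in S}\frac{p_G(X_i)}{p^*(X_i)}\,d\Pi_\alpha=\frac1{\alpha^{(|S|)}}\sum_{\mathcal C}\alpha^{|\mathcal C|}\prod_{J\in\mathcal C}(|J|-1)!\,\lambda(X_J),\tag{1}$$
where $\mathcal C$ ranges over partitions of $S$. Note that $\mathbb EZ_S(\alpha)=1$. Put $\mathcal L_G=\prod_{i\le n}p_G(X_i)/p^*(X_i)$ and
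$$Z(\alpha)=Z_{[n]}(\alpha)=\int\mathcal L_G\,d\Pi_\alpha,\qquad W(\alpha)=Z(\alpha)/\mathrm B(\alpha,n).$$

**Lemma 1.** *For fixed $\alpha$ and $z>0$, the posterior mean of $z^{K_n}$ is $W(\alpha z)/W(\alpha)$. If $\alpha$ has a prior density proportional to $\pi$, this mean is $\Psi(z)/\Psi(1)$, where $\Psi(z)=\int\pi(\alpha)\mathrm B(\alpha,n)W(\alpha z)\,d\alpha$.*

*Proof.* For $S=[n]$, the terms of (1) are the unnormalized posterior weights of the partitions. Since $1/\alpha^{(n)}=\mathrm B(\alpha,n)/\Gamma(n)$, the function $W$ is a polynomial whose term of degree $j$ collects the partitions with $j$ blocks. ∎

Finally, let $U_{s_1,\dots,s_l}$ be the average of $\prod_i\lambda(X_{S_i})$ over all tuples of disjoint sets $S_i\subseteq[n]$ with $|S_i|=s_i$. This is the likelihood ratio, against $\mathbb P$, of a sample in which clusters of these sizes have been planted at random positions.

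## 3 Main results

The quantities $k$, $w^*$ and $\tau>0$ are fixed, while $d$ and the true means depend on $n$. We assume the following throughout.

- **(A1)** $d/\log n\to\delta\in(0,\infty]$, and $d\le n^{1/(40k)}$ for large $n$.
- **(A2)** $\|\theta_i^*-\theta_j^*\|\ge\Delta$ for $i\ne j$, where $\Delta\in(0,1]$ is an arbitrary constant.
- **(A3)** $\langle\theta_i^*,\theta_j^*\rangle/d\to Q_{ij}\in\mathbb R$ for all $i,j$.

Condition (A3) holds along a subsequence whenever $\|\theta_j^*\|=O(\sqrt d)$. Let $r^2=\min_jQ_{jj}$ and define
$$\delta_s=\frac{2}{\tau^2+r^2-s^{-1}\log(1+s\tau^2)}\quad(s\ge1),\qquad\delta_\infty=\frac2{\tau^2+r^2}.$$
The sequence $\delta_s$ decreases strictly to $\delta_\infty$.

For $\delta<\infty$, choose $a_1,\dots,a_k\in\mathbb R^k$ with $\langle a_i,a_j\rangle=\frac\delta2(\tau^2+Q_{ij})$ and set
$$\gamma=\min_{y\in\mathbb R^k}\Big\{\|y\|^2+\tfrac12\big(1-\min_j\|y+a_j\|^2\big)_+\Big\}.\tag{2}$$
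For $\delta=\infty$ set $\gamma=0$. Since $\min_j\|a_j\|^2=\delta/\delta_\infty$, we have $\gamma<1/2$, and $\gamma=0$ exactly when $\delta\ge\delta_\infty$.

### 3.1 A Consistency Threshold at $d=\delta_1\log n$

**Theorem 2.** *Fix $\alpha>0$.*

- *If $\delta>\delta_1$, then $\Pi(K_n=k\mid X)\to1$ in probability.*
- *If $\delta<\delta_1$, then $\Pi(K_n=k\mid X)\le e^{-\alpha}+o_{\mathbb P}(1)$.*

The next theorem describes the posterior below the threshold.

**Theorem 3.** *Fix $\alpha>0$.*

- *If $\delta_{s+1}<\delta<\delta_s$, then the total variation distance between the posterior law of $K_n-k$ and $\mathrm{Poisson}(\alpha H_s)$ tends to $0$ in probability.*
- *If $\delta\le\delta_\infty$, then $\Pi(|K_n/\log n-\alpha\gamma|>\epsilon\mid X)\to0$ in probability for every $\epsilon>0$.*

*Remark 4.* The thresholds do not depend on $\alpha$, $w^*$ or $\Delta$. The exponent $\gamma$ can depend on the whole Gram matrix $Q$. If the true means lie within $o(\sqrt d)$ of each other, the $a_j$ coincide, and with $\rho=\delta/\delta_\infty$ formula (2) becomes
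$$\gamma=\tfrac12-\rho\quad(\rho\le\tfrac14),\qquad\gamma=(1-\sqrt\rho)^2\quad(\tfrac14\le\rho\le1).$$
This is Ingster's detection boundary.

Section 4 outlines the proofs of both theorems, and Appendix B gives the details.

### 3.2 A Lower Threshold under a Gamma Prior

In practice $\alpha$ is often given a Gamma prior (Escobar and West, 1995).

**Theorem 5.** *Let $\alpha$ have prior density proportional to $\alpha^{b-1}e^{-\beta\alpha}$, with $b,\beta>0$. The posterior law of $K_n-k$ converges in total variation, in probability, to the law with generating function*
$$z\mapsto\Big(\frac{1-\gamma}{1-\gamma z}\Big)^{k+b-1}.$$
*In particular, the posterior is consistent if and only if $\delta\ge\delta_\infty$.*

The proof is in Appendix C.

*Remark 6.* For $\delta_\infty\le\delta<\delta_1$, every fixed $\alpha$ gives inconsistency and every Gamma prior gives consistency. Below $\delta_\infty$ both fail.

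## 4 Proof sketch of Theorems 2 and 3

By Lemma 1, it suffices to know $Z(\alpha)$ up to a factor that does not depend on $\alpha$. We compute it in three stages. The outcome is that the posterior keeps surplus clusters at exactly those sizes at which a planted cluster cannot be detected.

All statements are for large $n$. Constants $C,c$ depend only on $k,w^*,\tau,\Delta,Q,\delta$ unless indicated otherwise. Put $\alpha_n=dL^2$.

### 4.1 Stage 1

We first show that $G$ consists of $k$ atoms near the truth and a light remainder. Call $\eta\in(0,1/20]$ *admissible* if $d\le n^{\eta/(2k)}$ for large $n$. The value $1/20$ is always admissible, and every value is admissible if $\delta<\infty$.

For $v$ in the simplex, let $G_{v,\theta}$ put mass $v_j$ at $\theta_j$, and write $p_{v,\theta}$ and $\mathcal L_{v,\theta}$ accordingly. Define
$$\mathcal U=\Big\{(v,\theta):\sum_j\big(|v_j-w_j^*|+\|\theta_j-\theta_j^*\|\big)\le n^{-1/2+2\eta}\Big\},\qquad u_n=n^{-1/2-4\eta}.$$
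Let $\mathcal R$ be the set of measures $G=(1-u)G_{v,\theta}+uG'$ with $(v,\theta)\in\mathcal U$, $u\le u_n$, and $G'$ a probability measure with no atom at any $\theta_j$. Put
$$Z_0=\int_{\mathcal U}\mathcal L_{v,\theta}\,d\mu,\qquad d\mu=\frac{dv_1\cdots dv_{k-1}}{v_1\cdots v_k}\prod_jG_0(d\theta_j).$$

**Lemma 7.** *For admissible $\eta$ there is an event $E$ with $\mathbb P(E)\to1$ on which $Z_0\ge e^{-CdL}$, and*
$$\sup_{0<\alpha\le\alpha_n}\mathbb E\Big[\frac{\mathbf 1_E}{Z_0}\int_{\mathcal R^c}\mathcal L_G\,d\Pi_\alpha\Big]\le(C\eta L/d)^{d/2}.$$

A measure outside $\mathcal R$ that fits the data must have an extra atom unusually close to a true mean. This has prior probability $(C\eta L/d)^{d/2}$. The usual testing argument loses a factor of about $n^{kd/2}$, which would overwhelm that gain. We reduce the loss to $C^d$ by using a statistic that is exactly affine in the coordinates of the main atoms orthogonal to the true means. The proof is in Appendix B.1.

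### 4.2 Stage 2

On $\mathcal R$ the remainder explains far fewer than $\sqrt n$ observations, so it barely interacts with the main atoms. With $t_n=n^{1/4+\gamma/2}$, define
$$\Lambda=\sum_{1\le s\le\sqrt n}\frac{U_s}s,\qquad Y_t(\alpha)=1+\sum_{l\ge1}\frac{\alpha^l}{l!}\sum_{s_1+\dots+s_l\le t}\frac{U_{s_1,\dots,s_l}}{s_1\cdots s_l},\qquad Y=Y_{t_n}.$$

**Lemma 8.** *Fix $M>0$. For a suitable admissible $\eta$ there are random variables $R(\alpha)\ge0$ with $\sup_{\alpha\le\alpha_n}\mathbb ER(\alpha)\le e^{-Md}$ such that, with probability tending to one, for all $0<\alpha\le\alpha_n$,*
$$(1-o(1))\,\alpha^kY(\alpha)\le\frac{W(\alpha)}{Z_0}\le(1+o(1))\,\alpha^ke^{\alpha\Lambda}+\frac{R(\alpha)}{\mathrm B(\alpha,n)}.$$
*The $o(1)$ terms are deterministic and do not depend on $\alpha$.*

The proof is in Appendix B.2.

### 4.3 Stage 3

It remains to evaluate the $U_s$. Each has mean one. It is close to one if a planted cluster of size $s$ is undetectable, and close to zero if such a cluster is detectable. A typical planted cluster has $\lambda\approx e^{sd/\delta_s}$, and it can hide among about $n^s$ subsets. Comparing these two numbers gives the threshold $\delta_s$.

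**Lemma 9.** *(a) If $\delta<\delta_s$, then $\mathbb E|U_t-1|\to0$ for all $t\le s$. (b) If $s\ge0$ and $\delta>\delta_{s+1}$, then $\sum_{s<t\le\sqrt n}U_t/t\to0$ in probability.*

For $\delta<\delta_\infty$, clusters remain undetectable up to size about $n^\gamma$.

**Lemma 10.** *(a) For $0<\epsilon<\gamma$ there is $c_\epsilon>0$ with $\max_{s\le n^{\gamma-\epsilon}}\mathbb E|U_s-1|\le n^{-c_\epsilon}$. (b) $\Lambda/L\to\gamma$ in probability.*

The last lemma passes from one undetectable cluster to many, so that the two bounds in Lemma 8 match.

**Lemma 11.** *For every integer $1\le\sigma\le t_n$ and every $\alpha>0$,*
$$\mathbb E\big(1-e^{-\alpha H_\sigma}Y(\alpha)\big)_+\le(1+\alpha H_\sigma)^2\Big(\max_{s\le\sigma}\mathbb E|U_s-1|+\frac{2\sigma}{t_n}\Big).$$

These three lemmas are proved in Appendix B.3.

## 5 Example

Take $\tau=1$ and true means of norm $o(\sqrt d)$. This includes the $d$-dimensional version of the standard normal example of Miller and Harrison (2013). The table evaluates our formulas, with values rounded. Here $\delta_\infty=2$.

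| $d/\log n$ | $K_n-k$ for fixed $\alpha$ | Limit of $\Pi(K_n=k\mid X)$, Gamma prior |
|---|---|---|
| above $6.52$ | $0$ | $1$ |
| $4.44$ to $6.52$ | $\mathrm{Poisson}(\alpha)$ | $1$ |
| $3.72$ to $4.44$ | $\mathrm{Poisson}(3\alpha/2)$ | $1$ |
| $3.35$ to $3.72$ | $\mathrm{Poisson}(11\alpha/6)$ | $1$ |
| $1$ | $\approx0.086\,\alpha\log n$ | $0.914^{k+b-1}$ |
| $1/4$ | $\approx0.375\,\alpha\log n$ | $0.625^{k+b-1}$ |

## 6 Conclusion

For Gaussian location mixtures, a logarithmic number of dimensions removes the inconsistency of the DPM, and we have found the exact constant both for fixed $\alpha$ and under a Gamma prior. We do not treat $d=o(\log n)$, dimensions comparable to $n$, or the limit law for fixed $\alpha$ at $\delta=\delta_s$. The corresponding thresholds for unknown covariances and for Pitman–Yor mixtures also remain to be found.

## A Further Preliminaries

Since $d\ge cL$, any fixed power of $n$ is at most $C^d$. By Gaussian concentration and (A3),
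$$\mathbb P\big(\max_i\|X_i\|\le C\sqrt d\big)\to1.\tag{3}$$
A ball of radius $\varrho$ in $\mathbb R^l$ has volume at most $(2\pi e\varrho^2/l)^{l/2}$.

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $h^2\le\|p-q\|_1\le2h$. Writing $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives
$$\Big|\int f\,(q-p)\Big|\le2h(p,q)\Big(\int f^2p\Big)^{1/2}+\|f\|_\infty h^2(p,q).\tag{4}$$

**Lemma 12.** *Let $F\ge0$ be a function of $G$ and of an ordered $l$-tuple of distinct atoms of $G$, with weights $\omega_j$ and locations $\theta_j$. The $\Pi_\alpha$-expectation of the sum of $F$ over all such tuples is the integral of $F$ against*
$$\alpha^l\,\frac{(1-\sum_j\omega_j)^{\alpha-1}}{\omega_1\cdots\omega_l}\,d\omega\,\prod_jG_0(d\theta_j)\,\Pi_\alpha(dG'),$$
*where $G$ consists of these $l$ atoms and the remainder $(1-\sum_j\omega_j)G'$.*

*Proof.* An atom picked with probability equal to its weight has a $\mathrm{Beta}(1,\alpha)$ weight, a location with law $G_0$, and a normalized remainder with law $\Pi_\alpha$, all independent (Pitman, 1996). Dividing by the weight gives the case $l=1$. Applying this case repeatedly to the remainder gives the formula. ∎

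**Lemma 13** (Le Cam and Birgé; see Ghosal and van der Vaart, 2017, Appendix D). *There is a universal $c>0$ with the following property. For any densities $p,q$, some event on $n$ independent observations has probability at least $1-2e^{-cnh^2(p,q)}$ under $p$, and at most $2e^{-cnh^2(p,q)}$ under every $q'$ with $h(q',q)<h(p,q)/2$.*

**Lemma 14.** *Let $\theta_0\in\mathbb R^d$, and let $P$ be the orthogonal projection onto a subspace $V$ of dimension at most $2k$. Let $q$ be a product of at most $2k$ affine functions on $V$, whose gradients and values at $0$ are bounded by a constant. Then there is a function $f$, depending on $x$ only through $Px$, with*
$$|f(x)|\le Ce^{-\|P(x-\theta_0)\|^2/4},\qquad\int f\phi_\theta=q\big(P(\theta-\theta_0)\big)\,e^{-\|P(\theta-\theta_0)\|^2/4}\quad\text{for all }\theta.$$

*Proof.* On $V$, convolution with the standard Gaussian maps $e^{-\|y\|^2/2}$ to $2^{-\dim V/2}e^{-\|y\|^2/4}$, and it commutes with differentiation. By the Hermite expansion, $q(y)e^{-\|y\|^2/4}$ is a linear combination, with bounded coefficients, of derivatives of $e^{-\|y\|^2/4}$ of order at most $2k$. Take the same combination of derivatives of $2^{\dim V/2}e^{-\|y\|^2/2}$, evaluated at $y=P(x-\theta_0)$. ∎

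## B Proof of Theorems 2 and 3

### B.1 Stage 1 Analysis

Rotate coordinates so that the true means lie in the span $\mathcal P$ of the first $k$ coordinates, and write $x=(x^\parallel,x^\perp)$. Let $g_0$ be the density of $G_0$. Put
$$\varepsilon_n=n^{-1/2+\eta},\quad N=\lceil dL^4\rceil,\quad w_0=\min_jw_j^*,\quad V_n=n^{-kd/2}\prod_jg_0(\theta_j^*).$$
Then $N\le n^{\eta/(2k)+o(1)}$ and $V_n\ge e^{-CdL}$. Let $D(\theta)=\min_j\|\theta-\theta_j^*\|$, and let $\mathbb B_j$ be the ball of radius $n^{-1/8}$ around $\theta_j^*$. On $\mathbb B_j$ we have $C^{-d}\le g_0(\theta)/g_0(\theta_j^*)\le C^d$.

Apply Lemma 14 with $\theta_0=\theta_j^*$, $V=\mathcal P$ and
$$q(y)=\prod_{l\ne j}\Big(1-\frac{\langle y,\theta_l^*-\theta_j^*\rangle}{\|\theta_l^*-\theta_j^*\|^2}\Big).$$
This gives functions $\chi_j$ of $x^\parallel$ with $|\chi_j|\le C$. Their means $\bar\chi_j(\theta)=\int\chi_j\phi_\theta$ are bounded and $C$-Lipschitz, and $\bar\chi_j(\theta_l^*)=\mathbf 1\{j=l\}$.

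A ratio of two positive sums lies between the smallest and largest ratio of their terms. Hence
$$\Big|\log\frac{p_{v,\theta}(x)}{p^*(x)}\Big|\le\max_j\Big|\log\frac{v_j}{w_j^*}+\langle\theta_j-\theta_j^*,x-\theta_j^*\rangle-\tfrac12\|\theta_j-\theta_j^*\|^2\Big|.\tag{5}$$

**Lemma 15.** *With probability tending to one, $Z_0\ge C^{-d}V_n$.*

*Proof.* Let $\mathcal U_0\subseteq\mathcal U$ be the set where $v_j-w_j^*$ (for $j<k$) and all coordinates of all $\theta_j-\theta_j^*$ lie in $[-n^{-1/2},n^{-1/2}]$. Then $\mu(\mathcal U_0)\ge C^{-d}V_n$. On $\mathcal U_0$, the log-sum inequality gives
$$\mathrm{KL}(p^*\|p_{v,\theta})\le\mathrm{KL}(w^*\|v)+\tfrac12\sum_jw_j^*\|\theta_j-\theta_j^*\|^2\le Cd/n.$$
The right side of (5) has second moment at most $Cd/n$ under $p^*$, because $\|\theta_j-\theta_j^*\|^2\le d/n$, $\|(\theta_j-\theta_j^*)^\parallel\|^2\le k/n$ and $\|\theta_l^*-\theta_j^*\|^2\le Cd$.

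Let $\xi$ be the $\mu$-average of $-\log\mathcal L_{v,\theta}$ over $\mathcal U_0$. It is a sum of $n$ independent terms, and its mean and variance are at most $Cd$. By Chebyshev's inequality, $\xi\le2Cd$ with probability tending to one. Jensen's inequality gives $Z_0\ge\mu(\mathcal U_0)e^{-\xi}$. ∎

Let $\mathcal S$ be the set of $G$ that give mass at least $1-n^{-2}$ to some $N$ points of norm at most $n$. Let $\mathcal G=\{G\in\mathcal S:h(p_G,p^*)\le\varepsilon_n\}$.

**Lemma 16.** *There is an event $E_1$ with $\mathbb P(E_1)\to1$ such that $\int_{\mathcal G^c}\mathbb P_G(E_1)\,d\Pi_\alpha\le3e^{-N}$ for all $\alpha\le\alpha_n$.*

*Proof.* In the stick-breaking representation, minus the logarithm of the mass left after $N$ atoms is a sum of $N$ independent exponential variables of rate $\alpha$. This mass exceeds $n^{-2}$ with probability
$$\Pr\big(\mathrm{Poisson}(2\alpha L)\ge N\big)\le(2e\alpha L/N)^N\le e^{-N}.$$
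One of the first $N$ atoms has norm above $n$ with probability at most $Ne^{-n}$. So $\Pi_\alpha(\mathcal S^c)\le2e^{-N}$.

Round the $N$ locations and the weight vector to nets of precision $n^{-2}$, in the Euclidean and $\ell_1$ norms respectively. This splits $\{p_G:G\in\mathcal S\}$ into $e^{CNdL}$ pieces of Hellinger diameter at most $C/n$. From each piece that contains some $p_G$ with $h(p_G,p^*)>\varepsilon_n$, choose one such density and apply Lemma 13 with $p=p^*$. Let $E_1$ be the intersection of the resulting events. Since $NdL=o(n^{2\eta})$, we have $\mathbb P(E_1)\to1$. On $\mathcal S\setminus\mathcal G$ we have $\mathbb P_G(E_1)\le2e^{-cn^{2\eta}}\le e^{-N}$. ∎

Let $\mathcal I(a,\varrho)$ be the set of $G$ having $k+1$ distinct atoms of the following kind: one of weight at least $a$ in each $\mathbb B_j$, and one more of weight at least $1/n$ in $\{D\le\varrho\}$.

**Lemma 17.** $\mathcal G\subseteq\mathcal R\cup\mathcal I\big(w_0/2,\sqrt{48\eta L}\big)\cup\mathcal I\big(w_0/(2N),n^{-1/8}\big)$.

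*Proof.* Fix $G\in\mathcal G$.

*Weight of one atom.* Take $\theta_0$ with $D=D(\theta_0)>0$. Put $D_j=\|\theta_0-\theta_j^*\|$ and $e_j=(\theta_0-\theta_j^*)/D_j$. Apply Lemma 14 with $V=\mathrm{span}\{e_j\}$ and
$$q(y)=\prod_j\Big(\frac{D_j+\langle y,e_j\rangle}{\max(D_j,1)}\Big)^2.$$
Since $q$ vanishes at each $\theta_j^*-\theta_0$, we have $\int fp^*=0$. Since $q\ge0$, we have $\int fp_G\ge G(\{\theta_0\})q(0)$. At most one $D_j$ is below $\Delta/2$, so $q(0)\ge c\min(D^2,1)$. The bound on $|f|$ gives $\int f^2p^*\le Ce^{-D^2/4}$. By (4),
$$G(\{\theta_0\})\min(D^2,1)\le C\big(\varepsilon_ne^{-D^2/8}+\varepsilon_n^2\big).\tag{6}$$

*Main atoms.* By (6), the mass outside $\bigcup_j\mathbb B_j$ is at most $n^{-2}+CN\varepsilon_nn^{1/4}=o(1)$. Therefore
$$G(\mathbb B_j)=\int\bar\chi_j\,dG+o(1)=\int\chi_jp_G+o(1)=w_j^*+o(1).$$
Let $\theta_j$ be a heaviest atom in $\mathbb B_j$. Its weight $\omega_j$ is at least $w_0/(2N)$.

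If some $\omega_j<w_0/2$, then $\mathbb B_j$ contains another atom of weight at least $w_0/(4N)\ge1/n$, and $G$ lies in the third set. If all $\omega_j\ge w_0/2$ and some other atom of weight at least $1/n$ has $D^2\le48\eta L$, then $G$ lies in the second set.

*The remaining case.* Now every other atom has weight below $1/n$ or has $D^2>48\eta L$. By (6), its weight is at most $Cn^{-1/2-5\eta}$. Thus
$$u:=1-\sum_j\omega_j\le n^{-2}+CNn^{-1/2-5\eta}\le u_n.$$
Put $v_j=\omega_j/(1-u)\ge w_0/2$. Then $\|p_{v,\theta}-p^*\|_1\le2\varepsilon_n+2u\le4\varepsilon_n$.

Suppose $\theta_j\ne\theta_j^*$, and let $e$ be the unit vector along $\theta_j-\theta_j^*$. Apply Lemma 14 with $\theta_0=\theta_j^*$ and
$$q(y)=\langle y,e\rangle\prod_\zeta\Big(1-\frac{\langle y,\zeta-\theta_j^*\rangle}{\|\zeta-\theta_j^*\|^2}\Big),$$
where $\zeta$ ranges over $\theta_l,\theta_l^*$ for $l\ne j$, and $V$ is spanned by $e$ and the vectors $\zeta-\theta_j^*$. Then $\int fp^*=0$ and $\int fp_{v,\theta}=(1+o(1))v_j\|\theta_j-\theta_j^*\|$. Hence $\|\theta_j-\theta_j^*\|\le C\varepsilon_n$ for every $j$. Integrating $\chi_j$ against $p_{v,\theta}-p^*$ then gives $|v_j-w_j^*|\le C\varepsilon_n$. So $G\in\mathcal R$. ∎

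**Lemma 18.** *There is an event $E_2$ with $\mathbb P(E_2)\to1$ such that, for $w_0/(2N)\le a\le1$, $\varrho>0$ and $\alpha\le\alpha_n$,*
$$\int_{\mathcal I(a,\varrho)}\mathbb P_G(E_2)\,d\Pi_\alpha\le V_n\Big(\frac{C\varrho}{a^k\sqrt d}\Big)^d.$$

*Proof.* Let $T$ be the $k\times(d-k)$ matrix whose $j$th row is $n^{-1}\sum_i\chi_j(X_i)X_i^\perp$. Under $\mathbb P$, conditionally on the $X_i^\parallel$, each row is a centered isotropic Gaussian vector with coordinate variance at most $C/n$. So $E_2=\{\|T\|_F\le C\sqrt{d/n}\}$ has probability tending to one for a suitable $C$.

Consider $G$ with atoms $\theta_j$ of weights $\omega_j\ge a$, where $\|\theta_j^\parallel-\theta_j^*\|\le n^{-1/8}$ for $j=1,\dots,k$. Hold everything fixed except the matrix $\Theta$ with rows $\theta_j^\perp$. Generate the sample by drawing labels $c_i\in\{0,\dots,k\}$. If $c_i=j\ge1$, let $X_i$ be $\theta_j$ plus standard Gaussian noise. If $c_i=0$, draw $X_i$ from the rest of the mixture. Then
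$$T=\mathbf A\Theta+T',\qquad\mathbf A_{jl}=\frac1n\sum_i\mathbf 1\{c_i=l\}\chi_j(X_i),$$
and neither $\mathbf A$ nor $T'$ depends on $\Theta$.

The mean of $\mathbf A_{jl}$ is $\omega_l(\mathbf 1\{j=l\}+o(1))$. By Hoeffding's inequality, outside an event of probability $Ce^{-cna^2}\le n^{-kd}$, we have $\|\mathbf A\,\mathrm{diag}(\omega)^{-1}-I\|\le1/2$, and hence $|\det\mathbf A|\ge(a/2)^k$. The map $\Theta\mapsto\mathbf A\Theta$ has Jacobian $|\det\mathbf A|^{d-k}$. The ball defining $E_2$ has volume at most $(C/\sqrt n)^{k(d-k)}$. Fubini's theorem now gives
$$\int_{\max_j\|\theta_j^\perp\|\le1}\mathbb P_G(E_2)\,d\Theta\le\Big(\frac C{a\sqrt n}\Big)^{k(d-k)}+Cn^{-kd}\le C^da^{-kd}n^{-kd/2}.\tag{7}$$

Bound the indicator of $\mathcal I(a,\varrho)$ by the number of ordered $(k+1)$-tuples of atoms that witness it, and apply Lemma 12. There are three factors.

- By (7) and the bound on $g_0$ over $\mathbb B_j$, the first $k$ locations contribute at most $C^da^{-kd}V_n$.
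- The last location contributes $G_0(D\le\varrho)\le(C\varrho/\sqrt d)^d$.
- All $k+1$ weights are at least $1/n$, and $\int(1-\sum\omega_j)^{\alpha-1}d\omega\le1/\alpha$. So the weights contribute at most $\alpha^kn^{k+1}\le C^d$.

Their product is the stated bound. ∎

*Proof of Lemma 7.* Let $E$ be the intersection of $E_1$, $E_2$ and the event of Lemma 15. Since $\mathbb E[\mathbf 1_E\mathcal L_G]=\mathbb P_G(E)$, Lemmas 15–18 bound the expectation by
$$C^d\Big[3e^{-N}V_n^{-1}+\big(C\sqrt{\eta L/d}\big)^d+\big(CN^kn^{-1/8}/\sqrt d\big)^d\Big].$$
The middle term dominates for large $n$, because $N\ge dL^4$ and $N^kn^{-1/8}\to0$. None of the constants depends on $\eta$. ∎

### B.2 Stage 2 Analysis

*Proof of Lemma 8.* Choose an admissible $\eta$ such that $\frac14+\frac\gamma2<\frac12-4\eta$ and the bound in Lemma 7 is at most $e^{-Md}/2$. If $\delta<\infty$, any small enough $\eta$ works. If $\delta=\infty$, take $\eta=1/20$. Put $s_n=n^{1/2-3\eta}$.

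For $G\in\mathcal R$, the tuple of $k$ main atoms is unique. Apply Lemma 12, substitute $\omega=(1-u)v$, and expand the likelihood over the set $S$ of observations assigned to $G'$. This gives
$$\int_{\mathcal R}\mathcal L_G\,d\Pi_\alpha=\alpha^k\int_{\mathcal U}\mathcal L_{v,\theta}\sum_{S\subseteq[n]}I_{|S|}\,Z_S(\alpha)\prod_{i\in S}\frac{p^*(X_i)}{p_{v,\theta}(X_i)}\,d\mu,\tag{8}$$
where $I_s=\int_0^{u_n}u^{\alpha+s-1}(1-u)^{n-s-1}du$.

Work on the intersection of $E$ with the event (3). By (5), the logarithm of each factor in the last product is at most $C\sqrt d\,n^{-1/2+2\eta}=o(1/s_n)$ in absolute value. So the product is $1+o(1)$ for $|S|\le s_n$, and it is at most $e^{|S|}$ for every $S$.

*Large sets.* Define
$$R(\alpha)=\frac{\mathbf 1_E}{Z_0}\int_{\mathcal R^c}\mathcal L_G\,d\Pi_\alpha+\alpha^k\sum_{|S|>s_n}e^{|S|}I_{|S|}Z_S(\alpha).$$
Use $\mathbb EZ_S=1$, the bound $e^{|S|}\le e^{2|S|-s_n}$, and $nu_n=o(s_n)$. The second term then has mean at most
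$$2\alpha^ke^{-s_n}\int_0^{u_n}u^{\alpha-1}(1-u+ue^2)^n\,du\le2\alpha^{k-1}e^{-s_n/2}\le e^{-Md}/2.$$
Thus $\mathbb ER(\alpha)\le e^{-Md}$. With $\Sigma=\sum_{|S|\le s_n}I_{|S|}Z_S(\alpha)$, equation (8) yields
$$(1-o(1))\alpha^k\Sigma\le Z(\alpha)/Z_0\le(1+o(1))\alpha^k\Sigma+R(\alpha).\tag{9}$$

*Small sets.* We always have $I_s\le\mathrm B(\alpha+s,n-s)$. For $s\le t_n$, Markov's inequality for the Beta distribution gives
$$\frac{I_s}{\mathrm B(\alpha+s,n-s)}\ge1-\frac{\alpha_n+t_n}{nu_n}=1-o(1).$$
Also,
$$\frac{\mathrm B(\alpha+s,n-s)}{\alpha^{(s)}}=\frac n{n-s}\cdot\frac{\mathrm B(\alpha,n)}{(n)_s}.$$
There are $(n)_s/\prod_is_i!$ tuples of disjoint sets with sizes $s_1,\dots,s_l$ summing to $s$. Inserting (1) into $\Sigma$ therefore gives
$$(1-o(1))Y_{t_n}(\alpha)\le\Sigma/\mathrm B(\alpha,n)\le(1+o(1))Y_{s_n}(\alpha).$$
Finally, dropping the disjointness constraint shows that, for $s\le s_n=o(\sqrt n)$,
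$$U_{s_1,\dots,s_l}\le\frac{n^s}{(n)_s}\prod_iU_{s_i}=(1+o(1))\prod_iU_{s_i}.$$
Hence $Y_{s_n}(\alpha)\le(1+o(1))e^{\alpha\Lambda}$. Dividing (9) by $\mathrm B(\alpha,n)$ proves the lemma. ∎

### B.3 Stage 3 Analysis

We use the following fact twice. For independent uniform $t$-subsets $S,S'$ of $[n]$,
$$\Pr(|S\cap S'|=j)\le(t^2/n)^j.\tag{10}$$

*Proof of Lemma 9.* We first show that $\log\lambda$ concentrates under $m_t$, uniformly in $t$. Write $x_i=\theta+z_i$, with $\theta\sim G_0$ and standard Gaussian $z_i$. The law of $\theta$ given $x$ is Gaussian with covariance $\tau^2(1+t\tau^2)^{-1}I_d$. Bayes' formula gives
$$\log m_t(x)=\sum_i\log\phi_\theta(x_i)-\frac d2\log(1+t\tau^2)+\frac{\xi'-\xi}2,$$
where each of $\xi,\xi'$ has law $\chi^2_d$. With $b_j=\theta-\theta_j^*$, the bounds $w_0\max_j\phi_{\theta_j^*}\le p^*\le\max_j\phi_{\theta_j^*}$ give
$$\log\frac{\phi_\theta(x_i)}{p^*(x_i)}=\min_j\Big(\tfrac12\|b_j\|^2+\langle z_i,b_j\rangle\Big)+O(1).$$
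The mean of $\|b_j\|^2$ is $d(\tau^2+Q_{jj})+o(d)$. Its deviation from the mean has $L^4$ norm $O(\sqrt d)$, and so do $\langle z_i,b_j\rangle$ and $\xi'-\xi$. The inequalities of Minkowski and Markov now give, for each $\epsilon>0$,
$$\sup_{t\ge1}\;m_t\Big(\Big|\frac{\log\lambda}t-\frac d{\delta_t}\Big|>\epsilon d\Big)\le C_\epsilon d^{-2}.\tag{11}$$

(a) Fix $t\le s$ and $0<\kappa<1-\delta/\delta_s$. For $|S|=t$, let $\tilde\lambda(X_S)$ equal $\lambda(X_S)$ if $\lambda(X_J)\le n^{(1-\kappa)|J|}$ for all nonempty $J\subseteq S$, and zero otherwise. Let $\tilde U_t\le U_t$ be its average over $S$. The marginals of $m_t$ are the $m_j$, so (11) gives $\mathbb E\tilde U_t\to1$.

Suppose $J=S\cap S'$ has size $j\ge1$. Given $X_J$, the variables $\lambda(X_S)$ and $\lambda(X_{S'})$ are independent, each with mean $\lambda(X_J)$. Hence
$$\mathbb E\big[\tilde\lambda(X_S)\tilde\lambda(X_{S'})\big]\le\mathbb E\big[\lambda(X_J)^2\,\mathbf 1\{\lambda(X_J)\le n^{(1-\kappa)j}\}\big]\le n^{(1-\kappa)j}.$$
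By (10), $\mathrm{Var}\,\tilde U_t\le\sum_{j\ge1}(t^2n^{-\kappa})^j\to0$. Together with $\mathbb E(U_t-\tilde U_t)\to0$, this proves (a).

(b) Fix $\kappa>0$ with $1+\kappa<\delta/\delta_{s+1}$. Let $F$ be the event that $\lambda(X_S)\le n^{(1+\kappa)|S|}$ for every nonempty $S$. Markov's inequality and a union bound give $\mathbb P(F^c)\le\sum_{t\ge1}n^{-\kappa t}\to0$. For $t>s$ we have $\delta_t\le\delta_{s+1}$, so (11) gives
$$\mathbb E[U_t\mathbf 1_F]\le m_t\big(\lambda\le n^{(1+\kappa)t}\big)=O(d^{-2})$$
uniformly in $t$. The sum in (b), restricted to $F$, therefore has mean $O(L/d^2)=o(1)$. ∎

*Proof of Lemma 10.* If $\delta=\infty$, part (a) is empty and part (b) follows from Lemma 9(b) with $s=0$. So let $\delta<\infty$, and fix $\epsilon>0$.

*Conditioning on the planted mean.* Write $U_s=\int U_s(\theta)\,G_0(d\theta)$, where $U_s(\theta)$ is the average of $\prod_{i\in S}(\phi_\theta/p^*)(X_i)$ over sets of size $s$. Put $a_j(\theta)=(\theta-\theta_j^*)/\sqrt{2L}$, and choose a $k$-dimensional subspace $V$ containing these vectors. Let $\gamma(\theta)$ be the value of (2) for them.

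The value of (2) is a continuous function of the Gram matrix. Indeed, the $a_j$ can be taken to be the columns of its square root, and the minimum is attained in the unit ball. Gaussian concentration therefore provides a set $\mathcal T$ with $G_0(\mathcal T^c)\le n^{-c_\epsilon}$ on which $\|\theta\|\le C\sqrt L$ and $|\gamma(\theta)-\gamma|\le\epsilon/2$. All estimates below are uniform over $\theta\in\mathcal T$.

Let $y$ be the projection of $(x-\theta)/\sqrt{2L}$ onto $V$. Its densities under $\phi_\theta$ and $p^*$ are
$$q(y)=(L/\pi)^{k/2}n^{-\|y\|^2},\qquad p(y)=(L/\pi)^{k/2}\sum_jw_j^*\,n^{-\|y+a_j(\theta)\|^2},$$
and $\phi_\theta(x)/p^*(x)=q(y)/p(y)$. Put $\psi(y)=\min_j\|y+a_j(\theta)\|^2$.

*Small clusters.* Suppose $\epsilon<\gamma$, and let $\Omega=\{\|y\|^2<\gamma(\theta)\}$. On $\Omega$, definition (2) forces $2\|y\|^2-\psi(y)\ge2\gamma(\theta)-1$. Therefore
$$\nu:=\int_\Omega q^2/p\le n^{1-2\gamma(\theta)+o(1)},\qquad q(\Omega^c)\le n^{-\gamma(\theta)+o(1)}.$$
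Define $\tilde U$ like $U_s(\theta)$, with $q/p$ replaced by $\mathbf 1_\Omega\,q/p$. Then $\tilde U\le U_s(\theta)$ and $\mathbb E\tilde U\ge1-s\,q(\Omega^c)$. By (10), $\mathrm{Var}\,\tilde U\le\sum_{j\ge1}(s^2\nu/n)^j$. For $s\le n^{\gamma-\epsilon}$, these bounds give $\mathbb E|U_s(\theta)-1|\le n^{-\epsilon/2+o(1)}$. Integrating over $\mathcal T$ and adding $2G_0(\mathcal T^c)$ proves (a).

*Large clusters.* Now let $\epsilon>0$ be arbitrary and $n^{\gamma+\epsilon}\le s\le\sqrt n$. Let $y_0$ attain the minimum defining $\gamma(\theta)$, and let $\Omega$ be the ball of radius $L^{-1/2}$ around $y_0$. Then $q(\Omega)=n^{-\|y_0\|^2+o(1)}$ and $p(\Omega)=n^{-\psi(y_0)+o(1)}$. Consequently
$$\Xi:=s\,q(\Omega)\ge n^{\epsilon/3}\max\big(1,\sqrt{np(\Omega)}\big),\qquad s\,p(\Omega)\le\sqrt{np(\Omega)}=o(\Xi).$$

Let $F$ be the event that at most $np(\Omega)+\Xi/2$ observations have $y\in\Omega$. Under $\mathbb P$ this count is binomial with mean $np(\Omega)$. Under the planted law $U_s(\theta)\,d\mathbb P$, it is distributed as a sum of independent indicators with mean $np(\Omega)+(1-o(1))\Xi$. Bernstein's inequality bounds both $\mathbb P(F^c)$ and $\mathbb E[U_s(\theta)\mathbf 1_F]$ by $\exp(-cn^{\epsilon/3})$. Thus
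$$\mathbb P\big(U_s(\theta)>1/n\big)\le\exp(-n^{\epsilon/4}).$$

Take a union bound over $s$ and over a $1/n$-net of $\mathcal T$, which has $e^{O(L^2)}$ points. On the event (3), moving $\theta$ by $1/n$ changes $\log U_s(\theta)$ by at most $Cs\sqrt L/n=o(1)$. So, with probability tending to one, $U_s(\theta)\le2/n$ for all such $s$ and all $\theta\in\mathcal T$. The integral of $U_s(\theta)$ over $\mathcal T^c$ has mean at most $n^{-c_\epsilon}$. Hence the terms of $\Lambda$ with $s\ge n^{\gamma+\epsilon}$ sum to $o_{\mathbb P}(1)$.

*Conclusion.* By (a), the terms with $s\le n^{\gamma-\epsilon}$ sum to $(\gamma-\epsilon)_+L+O_{\mathbb P}(1)$. The remaining terms are nonnegative, with total mean at most $2\epsilon L+1$. Letting $\epsilon\downarrow0$ proves (b). ∎

*Proof of Lemma 11.* Let $\mathsf K_s$ be the Markov kernel that overwrites a uniform $s$-subset of the sample with a draw from $m_s$. Then $\mathbb P\mathsf K_s$ has density $U_s$ with respect to $\mathbb P$. Markov kernels contract the $L^1$ distance, so $\mathbb P\mathsf K_{s_1}\cdots\mathsf K_{s_l}$ is within $\sum_i\mathbb E|U_{s_i}-1|$ of $\mathbb P$. The chosen subsets are disjoint except with probability at most $(\sum s_i)^2/(2n)$. Conditionally on disjointness, the resulting law has density $U_{s_1,\dots,s_l}$. Hence
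$$\mathbb E|U_{s_1,\dots,s_l}-1|\le\sum_i\mathbb E|U_{s_i}-1|+\Big(\sum_is_i\Big)^2\Big/n.$$

Now draw $l\sim\mathrm{Poisson}(\alpha H_\sigma)$, and draw $s_1,\dots,s_l$ independently from $\{1,\dots,\sigma\}$ with probabilities $1/(sH_\sigma)$. Then $e^{-\alpha H_\sigma}Y(\alpha)$ is at least the average of $U_{s_1,\dots,s_l}\mathbf 1\{\sum s_i\le t_n\}$ over these draws, where $U=1$ if $l=0$. So the left side of the lemma is at most the mean of
$$l\max_{s\le\sigma}\mathbb E|U_s-1|+l^2\sigma^2/n+l\sigma/t_n.$$
Since $\sigma^2/n\le\sigma/t_n$, and both $l$ and $l^2$ have mean at most $(1+\alpha H_\sigma)^2$, the claim follows. ∎

### B.4 Completing the Proofs

We have
$$\alpha\mathrm B(\alpha,n)=\prod_{i<n}(1+\alpha/i)^{-1}\ge(en)^{-\alpha}.\tag{12}$$
Fix $\alpha$. Since $d\ge cL$, we can take $M$ so large that $R(\alpha')/(\alpha'^k\mathrm B(\alpha',n))\to0$ in probability along every deterministic sequence $\alpha'\in[\alpha L^{-2},2\alpha]$. Lemma 8 then gives
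$$(1-o_{\mathbb P}(1))\,Y(\alpha')\le\frac{W(\alpha')}{\alpha'^kZ_0}\le(1+o_{\mathbb P}(1))\,e^{\alpha'\Lambda}.\tag{13}$$

**First parts of Theorems 2 and 3.** Let $\delta_{s+1}<\delta<\delta_s$, or let $s=0$ and $\delta>\delta_1$. Lemma 9 gives $\Lambda\to H_s$ in probability. Moreover, $Y(\alpha')\ge e^{\alpha'H_s}-o_{\mathbb P}(1)$. This follows from Lemmas 9(a) and 11 when $s\ge1$, and from $Y\ge1$ when $s=0$. By (13), for each $z\in(0,1]$,
$$W(\alpha z)/W(\alpha)\to z^ke^{\alpha H_s(z-1)}\quad\text{in probability}.$$
The limit is the generating function of $k+\mathrm{Poisson}(\alpha H_s)$. Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $z\in(0,1]$. Lemma 1, the continuity theorem for generating functions and Scheffé's lemma then give convergence in total variation.

**Second part of Theorem 2.** Let $\delta<\delta_1$ and $z=L^{-2}$. Since $\mathbb E\Lambda\le L$, we have $\alpha z\Lambda\to0$ in probability. Lemmas 9(a) and 11 with $\sigma=1$ give $Y(\alpha)\ge e^\alpha-o_{\mathbb P}(1)$. By Lemma 1 and (13),
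$$\Pi(K_n=k\mid X)\le z^{-k}W(\alpha z)/W(\alpha)\le e^{-\alpha}+o_{\mathbb P}(1).$$

**Second part of Theorem 3.** If $\gamma>0$, apply Lemmas 10(a) and 11 with $\sigma=\lfloor n^{\gamma-\epsilon}\rfloor$ for small $\epsilon>0$. This gives $\log Y(\alpha')\ge\alpha'(\gamma-\epsilon)L-O_{\mathbb P}(1)$. If $\gamma=0$, use $Y\ge1$. Together with Lemma 10(b) and (13), we obtain for each $z\in(0,2]$
$$L^{-1}\log\big(W(\alpha z)/W(\alpha)\big)\to\alpha\gamma(z-1)\quad\text{in probability}.$$
For $z>1$ and any $\epsilon>0$, Markov's inequality gives
$$\Pi\big(K_n>(\alpha\gamma+\epsilon)L\mid X\big)\le\exp\Big(L\big[\alpha\gamma(z-1)-(\alpha\gamma+\epsilon)\log z+o_{\mathbb P}(1)\big]\Big).$$
This tends to zero if $z$ is close enough to $1$. The lower tail follows in the same way with $z<1$. ∎

## C Proof of Theorem 5

Put $\pi(\alpha)=\alpha^{b-1}e^{-\beta\alpha}$ and $b'=k+b-1>0$. Use Lemma 8 with $M=1$, and fix $z\in(0,1]$. We claim that
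$$L^{b'}\Psi(z)/Z_0\to z^k\,\Gamma(b')\,(1-\gamma z)^{-b'}\quad\text{in probability}.\tag{14}$$
The theorem then follows from Lemma 1 and the subsequence argument of Appendix B.4.

**Error terms.** Since $\mathrm B(\alpha,n)\le\mathrm B(\alpha z,n)$, we have $\mathrm B(\alpha,n)W(\alpha z)\le Z(\alpha z)$, which has mean one. The part of $\Psi(z)$ with $\alpha>\alpha_n$ thus has mean at most $e^{-\beta dL^2/2}$. It is negligible in (14), because $Z_0\ge e^{-CdL}$ with probability tending to one. Similarly, the term $R$ contributes at most $\int_0^{\alpha_n}\pi(\alpha)R(\alpha z)\,d\alpha$ to $\Psi(z)/Z_0$. This has mean $O(e^{-d})=o(L^{-b'})$.

**Upper bound.** Substitute $\alpha=x/L$ and put $e_n(x)=\alpha\mathrm B(\alpha,n)$. The product in (12) shows that $e_n(x)\to e^{-x}$ for each $x$. For $\alpha\le\alpha_n$, (A1) gives
$$-\log e_n(x)\ge\sum_{i<n}\frac\alpha{i+\alpha}\ge\alpha\log\frac n{1+\alpha_n}\ge0.9x.$$
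By Lemma 8, the left side of (14) is at most
$$(1+o(1))\,z^k\int_0^{\alpha_nL}x^{b'-1}e_n(x)\,e^{xz\Lambda/L}\,dx+o_{\mathbb P}(1).$$
Since $\Lambda/L\to\gamma<1/2$ in probability, dominated convergence shows that this tends to the right side of (14).

**Lower bound.** Fix $x_0>0$. By Lemma 8, with probability tending to one the left side of (14) is at least
$$(1-o(1))\,z^k\int_0^{x_0}x^{b'-1}e_n(x)\,Y(xz/L)\,dx.$$
Suppose $\gamma>0$, and take $\sigma=\lfloor n^{\gamma-\epsilon}\rfloor$ with $0<\epsilon<\gamma$. Lemmas 10(a) and 11 show that $\mathbb E\big(e^{xzH_\sigma/L}-Y(xz/L)\big)_+\to0$ uniformly for $x\le x_0$. Since $H_\sigma/L\to\gamma-\epsilon$, the last integral is at least
$$\int_0^{x_0}x^{b'-1}e^{-x(1-(\gamma-\epsilon)z)}\,dx-o_{\mathbb P}(1).$$
If $\gamma=0$, the same bound holds with $\epsilon=0$, because $Y\ge1$. Letting $\epsilon\downarrow0$ and $x_0\to\infty$ proves (14). ∎
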